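# A Short Proof of Finite Termination for the Nearest Point Algorithm of SVM Classifier Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Keerthi, Shevade, Bhattacharyya and Murthy train a support vector machine (SVM) by searching for the nearest points of two convex polytopes. Their main convergence theorem says that every instance of a generic algorithm stops, after finitely many iterations, at an approximately optimal pair. We prove this theorem by expanding one square and taking an infimum over the run. The proof solves no line search problem and uses no case analysis, induction or compactness. Their two theorems relating pairs of points to classifiers are also reproved, in a few lines each and without duality theory. An appendix bounds the number of iterations with the best possible constant.

## 1. Introduction.

Nearest point methods are among the simplest ways of training SVM classifiers. Keerthi et al.[9] combined the classical methods of Gilbert[5] and of Mitchell, Dem'yanov and Malozemov[12] into a fast method, and justified it by a theorem on a generic algorithm of which it is an instance. This paper gives a simpler proof of that theorem.

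Let $z_1,\dots,z_m$ be the feature vectors of the training data. They lie in a real inner product space of any dimension. Let the two classes have non-empty index sets $I$ and $J$, which partition $\{1,\dots,m\}$. The design problem is

$$\min\ \tfrac12\|w\|^2\quad\text{s.t.}\quad w\cdot z_i+b\ge 1\ \ \forall i\in I,\qquad w\cdot z_j+b\le -1\ \ \forall j\in J. \tag{SVM-NV}$$

The margin of a feasible $(w,b)$ is $2/\|w\|$. As in [9], the following is in force throughout.

**Assumption A1.** SVM-NV is feasible.

Three results of [9] establish that the method is correct. The main one, Theorem 5 there, says that the generic algorithm terminates. Theorem 3 there says that the final pair gives a nearly optimal classifier, and Theorem 1 there says that an exact nearest pair gives the optimal classifier. We prove all three at full strength, without using any result of [9].

Termination has been studied several times for related methods. López and Dorronsoro[11] simplified Gilbert's convergence proof and applied it to three algorithms. Gärtner and Jaggi[4], Kalantari[8], Har-Peled[6] and Ho-Nguyen et al.[7] gave iteration bounds. The usual plan is to work out first how much one iteration must gain, and then to accumulate the gains.

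Our proof instead imitates the textbook derivation of the optimality condition for a projection onto a convex set: move a fraction $t$ along a segment, expand the square, and let $t$ tend to zero. The same expansion underlies the analysis of the Frank-Wolfe method[3,2]. The observation made here is that this derivation needs no minimizer. With the minimum over the set replaced by the *infimum over an infinite run*, it proves termination directly. The optimality condition is then the special case of a run that stands still, and needs no proof of its own.

Section 2 sets up the nearest point problem, and section 3 treats the stopping criterion. The main proof is in section 4. Section 5 deduces from it the equivalence of the two problems, and section 6 compares it with earlier proofs. Appendix A, on which nothing else depends, counts the iterations.

## 2. The Nearest Point Problem.

Let $U$ and $V$ be the convex hulls of $\{z_i:i\in I\}$ and $\{z_j:j\in J\}$. The nearest point problem is

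$$\min\ \|u-v\|\quad\text{s.t.}\quad u\in U,\ v\in V. \tag{NPP}$$

Whenever a pair $(u,v)\in U\times V$ is under discussion we write $z=u-v$. The constraints of SVM-NV are preserved by convex combinations. So every feasible $(w,b)$ satisfies

$$w\cdot u+b\ge1,\qquad w\cdot v+b\le-1,\qquad\text{and hence}\qquad 2\le w\cdot z\le\|w\|\,\|z\|. \tag{1}$$

In particular, by A1, $\|z\|$ is bounded away from zero on $U\times V$.

Define $a=\min_{i\in I}z\cdot z_i$, $c=\max_{j\in J}z\cdot z_j$ and

$$g_U=z\cdot u-a,\qquad g_V=c-z\cdot v,\qquad g=g_U+g_V=\|z\|^2-(a-c). \tag{2}$$

These are the quantities $g_U(-z,u)$, $g_V(z,v)$ and $g(u,v)$ of [9]. They are nonnegative because $u\in U$ and $v\in V$.

## 3. Stopping Criterion for NPP.

Suppose $g\le\epsilon\|z\|^2$, where $0<\epsilon<1$. By (2), $a-c\ge(1-\epsilon)\|z\|^2>0$. So we may set

$$\hat w=\frac{2z}{a-c},\qquad \hat b=-\frac{a+c}{a-c}, \tag{3}$$

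which is the classifier given by equations (18)-(20) of [9]. It is feasible, since

$$\hat w\cdot z_k+\hat b=\frac{2z\cdot z_k-a-c}{a-c}$$

is at least $1$ when $z\cdot z_k\ge a$ and at most $-1$ when $z\cdot z_k\le c$. Its margin is $\hat M=(a-c)/\|z\|$.

Let $(w^\star,b^\star)$ solve SVM-NV, with margin $M^\star$. Let $(u^\star,v^\star)$ solve NPP, with $z^\star=u^\star-v^\star$. Then

$$(1-\epsilon)\|z\|\ \le\ \hat M\ \le\ M^\star\ \le\ \|z^\star\|\ \le\ \|z\|. \tag{4}$$

The four inequalities come, in order, from the bound on $a-c$, the optimality of $w^\star$, inequality (1), and the optimality of $z^\star$. The ratio of any two terms of (4) is at least $1-\epsilon$, and $\|w^\star\|/\|\hat w\|=\hat M/M^\star$. This establishes the following.

**Theorem 1** (Theorem 3 of [9])**.** If $0<\epsilon<1$ and $(u,v)\in U\times V$ satisfies $g\le\epsilon\|z\|^2$, then (3) is feasible for SVM-NV and

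$$\min\left(\frac{\|w^\star\|}{\|\hat w\|},\ \frac{\hat M}{M^\star},\ \frac{\|z^\star\|}{\|z\|}\right)\ge1-\epsilon. \qquad\square$$

## 4. Finite Termination of the Generic Algorithm.

Fix $\epsilon>0$. At a pair $(u,v)$, let $d_k=z_k-u$ for $k\in I$ and $d_k=v-z_k$ for $k\in J$. Moving $u$ (if $k\in I$) or $v$ (if $k\in J$) a fraction $t$ of the way to $z_k$ changes $z$ into $z+td_k$. Condition $\mathcal A$, given by equations (26) and (27) of [9], reads

$$2\,z\cdot d_k\le-\epsilon\|z\|^2. \tag{5}$$

**Generic Algorithm.**

0. Start from any $(u,v)\in U\times V$.
1. If no index satisfies (5) at the current pair, stop. Otherwise pick any index $k$ that does.
2. Pick any convex polytopes $\tilde U\subset U$ and $\tilde V\subset V$ containing $u$ and $v$ respectively, with $z_k\in\tilde U$ if $k\in I$ and $z_k\in\tilde V$ if $k\in J$. Replace $(u,v)$ by any nearest pair $(\tilde u,\tilde v)$ of $\tilde U$ and $\tilde V$, and return to step 1. $\square$

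**Theorem 2** (Theorem 5 of [9])**.** Whatever choices are made, the algorithm stops after finitely many iterations, at a pair satisfying

$$g_U\le\tfrac\epsilon2\|z\|^2,\qquad g_V\le\tfrac\epsilon2\|z\|^2,\qquad g\le\epsilon\|z\|^2. \tag{6}$$

**Proof.** By (2), a pair at which no index satisfies (5) satisfies (6). Suppose that some run never stops, and let $\rho$ be the infimum of $\|z\|$ over that run. By (1), $\rho>0$. Let $L$ bound the diameters of $U$ and $V$.

For each $t\in(0,1]$, in every iteration, $z+td_k$ is the difference of a point of $\tilde U$ and a point of $\tilde V$. So, by (5),

$$\rho^2\ \le\ \|\tilde u-\tilde v\|^2\ \le\ \|z+td_k\|^2\ \le\ \|z\|^2-t\epsilon\rho^2+t^2L^2. \tag{7}$$

Taking the infimum over the run replaces $\|z\|^2$ by $\rho^2$ and leaves $\epsilon\rho^2\le tL^2$. This is false for small $t$. $\square$

**Remark 1.** The proof does not use the finiteness of the training set. It applies unchanged to bounded convex sets $U$ and $V$ at positive distance, with arbitrary points of these sets in the role of $z_k$. Step 2 may return any pair in $U\times V$ whose distance is at most $\min_{0\le t\le1}\|z+td_k\|$. $\square$

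## 5. Equivalence of SVM-NV and NPP.

In [9] the equivalence comes first and is explained through Wolfe duality. We have not needed it so far, and it now follows from termination.

**Theorem 3** (Theorem 1 of [9])**.** A pair $(w^\star,b^\star)$ solves SVM-NV if and only if

$$w^\star=\frac{2(u-v)}{\|u-v\|^2},\qquad b^\star=\frac{\|v\|^2-\|u\|^2}{\|u-v\|^2} \tag{8}$$

for some solution $(u,v)$ of NPP.

**Proof.** NPP has a solution because $U\times V$ is compact. Take any solution $(u,v)$ and define $(w^\star,b^\star)$ by (8). It suffices to show that this is the unique solution of SVM-NV.

If an index satisfied (5) at $(u,v)$, step 2 could return $(u,v)$ forever, contradicting Theorem 2. So (6) holds for every $\epsilon>0$, which gives $a=z\cdot u$ and $c=z\cdot v$. Thus (8) coincides with (3), and is feasible.

Let $(w,b)$ be any feasible pair. The inequality $w\cdot z\ge2$ of (1) says that $(w-w^\star)\cdot w^\star\ge0$, so

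$$\|w\|^2\ge\|w^\star\|^2+\|w-w^\star\|^2. \tag{9}$$

Hence $(w^\star,b^\star)$ is optimal, and every optimal $(w,b)$ has $w=w^\star$. For such a pair, (1) gives $1-w^\star\cdot u\le b\le-1-w^\star\cdot v$. Both bounds equal $b^\star$. $\square$

**Remark 2.** The geometry behind Theorem 3 is classical; see Bennett and Bredensteiner[1] and the earlier work cited in [9]. The last paragraph of the proof is standard. What is saved is the separate derivation of the optimality condition for NPP. $\square$

## 6. Comparison with Earlier Proofs.

The proof of Theorem 2 consists of (1) and (7). The closest arguments known to us need the following.

1. Keerthi et al.[9] compute the nearest point of a segment in closed form and estimate the gain separately in the endpoint and interior cases. This is the content of their equations (A.1)-(A.8). They then make the gain uniform over the run.

2. Har-Peled[6] analyzes essentially the instance in which step 2 searches one segment. He expresses the new distance as the length of a perpendicular and estimates an angle. To cover the generic algorithm, the case in which the foot of the perpendicular misses the segment has to be added. Kalantari[8] bases his analysis on a planar estimate with four cases.

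3. Ho-Nguyen et al.[7], who allow more general norms, define a contraction factor by a max-min problem. They show by compactness that it is less than one, and then apply it to each update.

4. The standard Frank-Wolfe analysis[2] also compares an iteration with a trial step, and (7) is an inequality of that kind. That analysis uses a schedule of step sizes and an induction to bound the error in the objective. A further argument bounds the gap $g$, which is the quantity needed in (6).

We do not claim (7) as a new inequality. One could also finish from it by fixing a small $t$ and summing over the iterations. Against that variant, which a Frank-Wolfe specialist would readily find, our saving in Theorem 2 is only the choice of $t$ and the summation. The larger saving is that no analysis of the actual step is needed, and that this one computation also yields the hard half of Theorem 3.

## Conclusion.

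The correctness of the generic nearest point algorithm of [9] rests on the Cauchy-Schwarz bound (1) and the expansion (7). The first gives the accuracy of the final classifier. Together they give termination, and termination gives the equivalence of SVM-NV and NPP.

## Appendix A. *A Sharp Bound on the Number of Iterations.*

Theorem 5 of [9] states no iteration count, but one follows quickly from Theorem 3. The argument is the one that Li and Long[10] use for their online algorithm ROMMA, applied here to the vectors $2z/\|z\|^2$. For the one-segment instance, Har-Peled[6] obtained a bound of the same order by dividing the run into epochs.

Let $R=\max\{\|z_i-z_j\|:i\in I,\ j\in J\}$, so that $\|u-v\|\le R$ on $U\times V$. Let $z^0$ be the starting value of $z$.

**Theorem 4.** The number of times step 2 is executed is at most

$$\frac{4R^2}{\epsilon^2}\left(\frac1{\|z^\star\|^2}-\frac1{\|z^0\|^2}\right). \tag{A.1}$$

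For every $\epsilon\in(0,1)$ and integer $N\ge1$, there are a training set and a run with $N$ executions of step 2 for which (A.1) is less than $N+1$.

**Proof.** Consider one iteration, and put

$$\tilde z=\tilde u-\tilde v,\qquad p=z+d_k,\qquad w=\frac{2z}{\|z\|^2},\qquad \tilde w=\frac{2\tilde z}{\|\tilde z\|^2}.$$

Apply Theorem 3 and (1) to the training set formed by the vertices of $\tilde U$ and $\tilde V$, which inherits A1. This gives $\tilde w\cdot p\ge2$ and $\tilde w\cdot z\ge2$.

By (5), $w\cdot p\le2-\epsilon$. So $(\tilde w-w)\cdot p\ge\epsilon$, and therefore $\|\tilde w-w\|\ge\epsilon/R$. As in (9), the inequality $\tilde w\cdot z\ge2$ gives

$$\|\tilde w\|^2\ \ge\ \|w\|^2+\|\tilde w-w\|^2\ \ge\ \|w\|^2+\epsilon^2/R^2.$$

Since $\|w\|^2$ starts at $4/\|z^0\|^2$ and never exceeds $4/\|z^\star\|^2$, the bound (A.1) follows.

For the example, take orthonormal vectors $e_0,\dots,e_N$, a number $r>\sqrt N$, and $\delta=\epsilon/2$. Define

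$$y_n=e_0+\frac\delta r(e_1+\dots+e_n),\qquad u_n=\frac{y_n}{\|y_n\|^2}\qquad(0\le n\le N),$$

$$p_n=(1-\delta)u_{n-1}+re_n\qquad(1\le n\le N).$$

Let class 1 be $\{e_0,p_1,\dots,p_N\}$ and class 2 be $\{0\}$. Class 1 lies in the hyperplane $y_N\cdot x=1$, so A1 holds with $(w,b)=(2y_N,-1)$.

Start at $u_0=e_0$. At $u_{n-1}$, the point $p_n$ satisfies (5) with equality. Take $\tilde U$ to be the segment joining these two points. It lies in the hyperplane $y_n\cdot x=1$, whose point of least norm is $u_n$. It also contains $u_n$, because

$$y_n=\left(\|y_{n-1}\|^2-\frac{\delta(1-\delta)}{r^2}\right)u_{n-1}+\frac{\delta}{r^2}\,p_n,$$

and the two coefficients are positive with sum $\|y_n\|^2$. So step 2 returns $u_n$.

After $N$ iterations the run reaches $u_N$. This point has least norm in a hyperplane containing $U$, so it equals $z^\star$ and the run stops. Finally,

$$\frac1{\|z^\star\|^2}-\frac1{\|z^0\|^2}=\frac{N\delta^2}{r^2}\qquad\text{and}\qquad R^2\le1+r^2.$$

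Hence (A.1) is at most $N(1+r^{-2})<N+1$. $\square$
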